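# Sharp adaptive testing of volatility models: how the minimax constant depends on the null hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brutsche and Riepl found the sharp sup-norm detection boundary $c_*\rho_n$ for testing constancy of a deterministic volatility from $n$ equidistant observations of $dZ_t=\sigma(t)dW_t$. We determine how far their constant can be lowered by passing to other null models. The alternatives are Hölder perturbations of order $0<\beta\le1$ of a null log-variance, separated from the model in supremum distance. The model is assumed to vary slowly on the scale of the detection bandwidth. For every such convex model, the boundary lies asymptotically between $2^{-\beta/(2\beta+1)}c_*\rho_n$ and $c_*\rho_n$. If distances to the model are moreover determined by $n^{o(1)}$ points, the boundary is the worst-case median distance by which an explicit random sum of bumps moves a null function away from the model. Regular parametric models keep the constant $c_*$. For a trigonometric trend combined with a diurnal pattern, the sharp constant is $(1-\kappa/2)^{\beta/(2\beta+1)}c_*$, where $\kappa\in[0,1]$ describes the growth of the product of the two degrees. Hence the whole range occurs. For each model, one test of finite-sample level $\alpha$ attains these upper bounds without knowledge of the Hölder exponent or radius.

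**Keywords:** Goodness of fit, infill asymptotics, minimax constant, sharp adaptivity, Chebyshev approximation, expectation threshold.

## 1 Introduction

We study goodness-of-fit tests for the volatility in the model
$$dZ_t=\sigma(t)\,dW_t,\qquad Z_0=z_0,\quad t\in[0,1],$$
where $W$ is a Brownian motion and $\sigma$ is deterministic, continuous and positive. The data are $Z_0,Z_{1/n},\dots,Z_1$. Writing $\varphi=\log\sigma^2$, we consider for a nonempty set $\mathcal G_n\subset C[0,1]$ the problem
$$H_0:\varphi\in\mathcal G_n\qquad\text{versus}\qquad H_1:\varphi\notin\mathcal G_n. \tag{1.1}$$

Brutsche and Riepl (2026) treat the case where $\mathcal G_n$ consists of the constants. For Hölder alternatives of order $\beta\le1$ they obtain the sharp boundary $c_*\rho_n$, recalled in (2.1). Their multiscale test attains it if $\beta$ is known. In their Remark 3.8 they leave general parametric hypotheses open and suggest that the constant may depend on how one projects onto the null model.

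We measure separation by the supremum distance to $\mathcal G_n$ and assume that $\mathcal G_n$ varies slowly in the sense of Assumption (S) below. With $\gamma=\beta/(2\beta+1)$ and $0<\beta\le1$, the findings are as follows.

- No such model has a constant below $2^{-\gamma}c_*$, and no convex one has a constant above $c_*$. In terms of sample size, the largest possible gain is a factor of two.
- The constant is $c_*$ for regular parametric models and for convex models of dimension $n^{o(1)}$.
- Every value in $[2^{-\gamma}c_*,c_*]$ is the sharp constant of a trigonometric model with a trend and a diurnal pattern. In the same models, separation from the least squares projection requires at least $c_*$. The projection therefore does matter.

These statements come from a general pair of bounds. Place independent bumps of alternating sign along $[0,1]$, with Kullback–Leibler divergences that are approximately standard exponential. Add them to a null function and measure the distance of the result from the model. For convex models this distance bounds the detection boundary from above. The distance achievable with $n^{o(1)}$ of the bumps bounds it from below.

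Sharp sup-norm testing constants in Gaussian white noise are due to Lepski and Tsybakov (2000) for a simple null and to Dümbgen and Spokoiny (2001) for qualitative hypotheses. Horowitz and Spokoiny (2001) give adaptive rate-optimal tests of parametric regression models. Parametric volatility models are tested by Dette and Podolskij (2008) and Bull (2017), the latter with near-optimal detection rates. The product of a daily level and a trigonometric intraday factor is a standard volatility specification, see Andersen and Bollerslev (1997), and the sufficiency of a diurnal pattern is tested by Christensen, Hounyo and Podolskij (2018). We know of no earlier sharp sup-norm constant for a null model of growing dimension.

Several of our tools are borrowed. Minimizing a sup-norm statistic over the null is the approach of Hoffmann and Nickl (2011), who determine rates for Hölder balls. The kernel and its bias bound come from optimal recovery (Donoho, 1994). The lower bound uses truncated likelihood ratios as in Ingster and Suslina (2003). Its prior is spread in the sense of Talagrand (2010), a notion connected with planted models by Mossel, Niles-Weed, Sun and Zadik (2022). The calibration uses the theorem of Park and Pham (2024).

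Section 2 constructs and calibrates the test. Section 3 contains the minimax results, and Section 4 evaluates them for the diurnal model. We indicate the main idea after each result and give the full proofs in Section 5.

## 2 The minimum distance test

Let $\|\cdot\|$ be the supremum norm on $[0,1]$ and $\operatorname{dist}(\varphi,\mathcal G_n)=\inf_{g\in\mathcal G_n}\|\varphi-g\|$. For $0<\beta\le1$ and $L>0$, let $\mathcal H(\beta,L)$ be the set of functions on $[0,1]$ with $|f(t)-f(t')|\le L|t-t'|^\beta$. Put $\psi_\beta(x)=(1-|x|^\beta)_+$ and
$$\gamma=\frac{\beta}{2\beta+1},\qquad \rho_n=\Big(\frac{\log n}{n}\Big)^{\gamma},\qquad c_*=\Big(\frac{4L^{1/\beta}}{(2\beta+1)\|\psi_\beta\|_{L^2}^2}\Big)^{\gamma}. \tag{2.1}$$
We abbreviate $\rho_*=c_*\rho_n$ and call $h_*=(\rho_*/L)^{1/\beta}$ the detection bandwidth. Direct calculation gives
$$\frac14\,n\rho_*^2h_*\|\psi_\beta\|_{L^2}^2=\frac{\log n}{2\beta+1},\qquad \frac{\|\psi_\beta\|_{L^2}^2}{\int\psi_\beta}=2\gamma,\qquad \frac{\int|x|^\beta\psi_\beta(x)\,dx}{\int\psi_\beta}=1-2\gamma. \tag{2.2}$$

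Let $I_k(\varphi)=n\int_{(k-1)/n}^{k/n}e^{\varphi(x)}dx$. Under the law $\mathbb P_\varphi$ of the data, the variables
$$\chi_k=n(Z_{k/n}-Z_{(k-1)/n})^2/I_k(\varphi),\qquad k=1,\dots,n,$$
are independent and $\chi_1^2$-distributed. For a candidate $g\in\mathcal G_n$ we estimate the residual $w=\varphi-g$ by
$$\hat w_g(t,h)=\log\sum_{k=1}^n\omega_k(t,h)\frac{n(Z_{k/n}-Z_{(k-1)/n})^2}{I_k(g)},\qquad \omega_k(t,h)=\frac{\int_{(k-1)/n}^{k/n}\psi_\beta((x-t)/h)\,dx}{\int_0^1\psi_\beta((x-t)/h)\,dx}.$$

Fix tuning parameters $\tau=(\beta,L,K)$ with $K\in\mathbb N$. We use the bandwidths $h(a)=a^{1/\beta}h_*$ for $a\in\mathcal K=\{1/K,2/K,\dots,2\}$ and the grid $\mathcal T=[0,1]\cap(h_*/\log n)\mathbb Z$. A point $t\in\mathcal T$ is *interior* if $h(2)\le t\le1-h(2)$, and a *boundary point* otherwise. For a sign $s\in\{-1,1\}$ let
$$U_g(t,s)=\begin{cases}\min_{a\in\mathcal K}\big\{s\,\hat w_g(t,h(a))+(1-2\gamma)a\rho_*\big\},& t\text{ interior},\\[2pt] s\,\hat w_g\big(t,h_*/\sqrt{\log n}\big),&t\text{ a boundary point},\end{cases}$$
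and define
$$\Psi_n^\tau=\inf_{g\in\mathcal G_n}\ \max_{t\in\mathcal T,\ s=\pm1}U_g(t,s).$$
By (2.2), the term $(1-2\gamma)a\rho_*$ is the maximal bias over $\mathcal H(\beta,L)$. At a fixed location, every bandwidth thus yields a value of at least $sw(t)$, up to a negligible error. This is why we can take the minimum over bandwidths in place of the usual maximum, which keeps the statistic small under $H_0$.

To remove the tuning parameters, let $\ell_n=\lceil\log n\rceil$. Let $\mathcal B_n$ consist of the $\ell_n^6$ triples $(\beta,L,K)$ in which $\beta\in(0,1]$ and $L\in(0,\ell_n]$ are multiples of $\ell_n^{-2}$ and $K\le\ell_n$. For $\alpha\in(0,1)$ set
$$q_n^\tau=\inf\Big\{x:\sup_{g\in\mathcal G_n}\mathbb P_g(\Psi_n^\tau>x)\le\alpha\ell_n^{-6}\Big\},\qquad T_n=\mathbf 1\big\{\Psi_n^\tau>q_n^\tau\text{ for some }\tau\in\mathcal B_n\big\}. \tag{2.3}$$
The test $T_n$ depends only on $\mathcal G_n$ and $\alpha$. By a union bound it has level $\alpha$ in (1.1) for every $n\ge2$.

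Our analysis requires null functions to be smoother than the perturbations on the scale $h_*$. Write $\Delta_u^2v(t)=v(t+u)-2v(t)+v(t-u)$ for $u\le t\le1-u$.

**Assumption (S)** for $(\beta,L)$. There is a sequence $\eta_n\to0$ such that
$$|\Delta_u^2v(t)|\le\eta_n\big(\rho_*+\|v+f\|\big)$$
for all $v\in\mathcal G_n-\mathcal G_n$, $f\in\mathcal H(\beta,L)$, $0<u\le h_*$ and $t\in[u,1-u]$.

The critical values are governed by the following random function. Split $[0,1]$ into $N=\lfloor1/((2+2^{1/\beta})h_*)\rfloor$ equal *cells* with centres $t_j=(j-\frac12)/N$. Note that $\log N\sim(\log n)/(2\beta+1)$. For $\mathbf a\in[0,1]^N$ let
$$F_{\mathbf a}(t)=\sum_{j=1}^N(-1)^j\big(a_j\rho_*-L|t-t_j|^\beta\big)_+ .$$
With independent standard exponential variables $E_j$, let $A_j=\min\{1,(E_j/\log N)^\gamma\}$. Thus
$$\mathbb P(A_j\ge a)=N^{-a^{1/\gamma}},\qquad 0\le a\le1.$$
For $\mathbf A=(A_1,\dots,A_N)$, and with med denoting the smallest median, define
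$$r_n=\sup_{g\in\mathcal G_n}\operatorname{med}\ \operatorname{dist}(g+F_{\mathbf A},\mathcal G_n). \tag{2.4}$$

**Theorem 2.1 (Calibration).** *Let $0<\beta\le1$, $L>0$ and $K\in\mathbb N$, and assume (S). Let $\tau_n=(\beta_n,L_n,K)\in\mathcal B_n$, with $(\beta_n,L_n)$ closest to $(\beta,L)$. Then $q_n^{\tau_n}\le r_n+4\rho_*/K$ for all large $n$.*

The statistic depends on the joint configuration of the large local noise values, and these values are dependent. After a thinning step, their joint occurrence probabilities satisfy a product bound. The Park–Pham theorem turns this bound into a comparison with independent bumps. It loses a logarithmic factor in the probabilities, which does not affect the constant.

## 3 Minimax optimality and sharp adaptivity

### 3.1 Measuring deviations from the model

The alternatives at distance $r$ are
$$\mathcal S_n(r)=\big\{g+f:\ g\in\mathcal G_n,\ f\in\mathcal H(\beta,L),\ \operatorname{dist}(g+f,\mathcal G_n)\ge r\big\}.$$
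Smoothness and separation both refer to ratios $\sigma^2/e^g$, as in Brutsche and Riepl (2026). Taking logarithms is a convenience. If $\|f\|=O(\rho_n)$, the supremum norms and the Hölder seminorms of $f$ and $e^f-1$ agree up to factors $1+O(\rho_n)$. We take the supremum over all of $[0,1]$, including the endpoints.

Any projection $\Pi$ onto $\mathcal G_n$ satisfies $\|\varphi-\Pi\varphi\|\ge\operatorname{dist}(\varphi,\mathcal G_n)$. Our lower bounds therefore hold for every choice of projection.

We call a sequence $(b_n)$ a *sharp boundary* if two statements hold for every $\epsilon>0$:

1. Every sequence of level-$\alpha$ tests has worst-case power at most $\alpha+o(1)$ on $\mathcal S_n(b_n-\epsilon\rho_*)$.
2. Some sequence of level-$\alpha$ tests has worst-case power tending to one on $\mathcal S_n(b_n+\epsilon\rho_*)$.

If $c\rho_n$ is a sharp boundary, we call $c$ the *sharp constant*.

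### 3.2 Optimal power properties

For $S\subset\{1,\dots,N\}$, let $\mathbf A_S$ agree with $\mathbf A$ on $S$ and vanish elsewhere. The sparse counterpart of (2.4) is
$$r_n(m)=\sup_{g\in\mathcal G_n}\operatorname{med}\ \max_{|S|\le m}\operatorname{dist}(g+F_{\mathbf A_S},\mathcal G_n).$$
Throughout, $0<\beta\le1$ and $L>0$ are fixed. The lower bound needs no assumption on the model.

**Theorem 3.1 (Minimax lower bound).** *Let $m_n=n^{o(1)}$ and $\epsilon>0$. Every sequence of level-$\alpha$ tests $\phi_n$ for (1.1) satisfies*
$$\limsup_{n\to\infty}\ \inf_{\varphi\in\mathcal S_n(r_n(m_n)-\epsilon\rho_*)}\mathbb E_\varphi[\phi_n]\le\alpha.$$

The prior is obtained by drawing $\mathbf A$, keeping the $m_n$ bumps that lead farthest from the model, and shrinking them slightly. We need not know which bumps are selected. The probability of selecting a configuration is controlled by the probability that it is present in $\mathbf A$, and this suffices for a truncated second moment argument.

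For the upper bound we also admit nonlinear families. We call $\mathcal G_n=\{c+g_\theta:c\in\mathbb R,\ \theta\in\Theta\}$ a *regular parametric model* if $\Theta\subset\mathbb R^d$ and $g_\theta\in C^2[0,1]$ do not depend on $n$ and, for some constant $C$ and all $\theta,\theta'$,
$$\|g_\theta-g_{\theta'}\|+\|g''_\theta-g''_{\theta'}\|\le C|\theta-\theta'|,\qquad|\theta-\theta'|\le C\operatorname{osc}(g_\theta-g_{\theta'}). \tag{3.1}$$
Here $\operatorname{osc}v=\max v-\min v$. Constancy is a special case. These models satisfy (S) for all $(\beta,L)$, by Lemma 5.4.

**Theorem 3.2 (Minimax upper bound and adaptivity).** *Let the sets $\mathcal G_n$ be convex or form a regular parametric model. For every $(\beta,L)\in(0,1]\times(0,\infty)$ for which (S) holds, and every $\epsilon>0$, the test (2.3) satisfies*
$$\lim_{n\to\infty}\ \inf_{\varphi\in\mathcal S_n(r_n+\epsilon\rho_*)}\mathbb P_\varphi(T_n=1)=1.$$

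In the convex case, a deterministic signed measure separates $\varphi$ from $\mathcal G_n$. Only the average of the noise against this measure matters, and that average is $o_{\mathbb P}(\rho_n)$.

We say that $\mathcal G_n$ is *determined by $m$ points* if
$$\operatorname{dist}(\varphi,\mathcal G_n)=\sup_{x_1,\dots,x_m\in[0,1]}\ \inf_{g\in\mathcal G_n}\ \max_i|\varphi(x_i)-g(x_i)|\qquad\text{for all }\varphi\in C[0,1].$$
By Helly's theorem, this holds for convex subsets of a linear space of dimension $m-1$. It holds with $m=2$ for the balls $\mathcal H(\beta',M)$, $\beta'\le1$, as one sees from McShane's formula $g(t)=\min_x\{\varphi(x)+r+M|t-x|^{\beta'}\}$. These balls satisfy (S) when $\beta'>\beta$.

**Corollary 3.3 (Exact boundary).** *If $\mathcal G_n$ is convex, satisfies (S) and is determined by $n^{o(1)}$ points, then $r_n$ is a sharp boundary, and $T_n$ attains it.*

The next result limits the possible improvement over $c_*$.

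**Theorem 3.4 (Range of the constant).** *Assume (S).*

*(a) We have $r_n(2)\ge(2^{-\gamma}-o(1))c_*\rho_n$ and $r_n\le c_*\rho_n$. Hence, for $c<2^{-\gamma}c_*$, every sequence of level-$\alpha$ tests has worst-case power at most $\alpha+o(1)$ on $\mathcal S_n(c\rho_n)$. For $c>c_*$ and convex $\mathcal G_n$, the worst-case power of $T_n$ on this set tends to one.*

*(b) If $\mathcal G_n$ is a regular parametric model, or a convex subset of a linear space of dimension $n^{o(1)}$, then the sharp constant is $c_*$, and $T_n$ attains it.*

Part (a) uses two adjacent bumps of opposite sign, which a slowly varying function cannot follow. Such a pair has about $N$ possible positions, so the two bumps share a divergence budget of $\log N$. In part (b) the bumps can be placed independently, and each has the full budget.

**Remark 3.5 (Scope).** For a general convex model we prove only the two bounds $r_n(m_n)$ and $r_n$, and do not claim that they agree. The margin $\epsilon$ is fixed, whereas Brutsche and Riepl allow it to vanish at an explicit rate for constancy. Adaptivity is asserted for each fixed $(\beta,L)$. We do not address the computation of (2.3), which involves optimization over the model.

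## 4 Illustration: a trend and a diurnal pattern

Suppose that $[0,1]$ comprises $D$ trading days. Let $\mathcal P_d$ be the space of real $1$-periodic trigonometric polynomials of degree at most $d$, and consider
$$\mathcal G_n=\big\{t\mapsto u_1(t)+u_2(Dt):\ u_1\in\mathcal P_{d_1},\ u_2\in\mathcal P_{d_2}\big\}. \tag{4.1}$$
The variance is then a trend multiplied by a factor that repeats every day. The integers $0\le d_1<D$ and $d_2\ge0$ may depend on $n$. We assume
$$(d_1+Dd_2)\,h_*\to0,\qquad\frac{(2\beta+1)\log\big((d_1+1)(d_2+1)\big)}{\log n}\to\kappa. \tag{4.2}$$
The first condition forces $\kappa\in[0,1]$.

**Theorem 4.1.** *Under (4.2), the model (4.1) satisfies (S) and has the sharp constant*
$$\Big(1-\frac\kappa2\Big)^{\beta/(2\beta+1)}c_*,$$
*which is attained by $T_n$.*

Choosing $d_2=0$, $d_1=\lfloor n^{\kappa/(2\beta+1)}/\log n\rfloor$ and $D=d_1+1$ gives any $\kappa\in[0,1]$. Neither bound in Theorem 3.4(a) can therefore be improved.

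A larger null model can have a smaller constant because it absorbs half the height of an isolated bump. To avoid this, an alternative uses two opposite bumps at times that the model cannot tell apart. There are about $N^{2-\kappa}$ such pairs, which leaves a divergence of $(1-\kappa/2)\log N$ for each bump. For the upper bound we show that no longer cycle of bumps, alternating between dates and times of day, does better. Such cycles go back to Diliberto and Straus (1951) in approximation theory.

For $\beta=1$ we have $c_*=(2L)^{1/3}$. With $D=\lfloor n^{1/6}\rfloor$ the theorem gives the following values.

| $d_1$ | $d_2$ | Order of $\dim\mathcal G_n$ | Sharp constant |
|---|---|---|---|
| fixed | fixed | $1$ | $(2L)^{1/3}$ |
| $D-1$ | fixed | $n^{1/6}$ | $(3L/2)^{1/3}$ |
| $D-1$ | $\lfloor n^{1/6}/\log n\rfloor$ | $n^{1/6}$ | $L^{1/3}$ |

In particular, the order of the dimension does not determine the constant. The gain is lost when deviations are measured from the least squares fit.

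**Proposition 4.2.** *Assume (4.2), let $\Pi$ be the $L^2$-projection onto (4.1), and let $c<c_*$. Every sequence of level-$\alpha$ tests has worst-case power at most $\alpha+o(1)$ on*
$$\{\varphi\in\mathcal G_n+\mathcal H(\beta,L):\|\varphi-\Pi\varphi\|\ge c\rho_n\}.$$

## 5 Proofs

We begin with two quoted results and four lemmas. The subsections then treat the calibration, the lower bound, the upper bound and the constants.

**Notation.** The parameters $\beta,L,K$ are fixed and $n$ is large. Constants may depend on these parameters. All $o(\cdot)$ and $O(\cdot)$ terms are deterministic and uniform in the functions and locations involved. "With high probability" means with probability tending to one.

By Lemma 1 of Laurent and Massart (2000), nonnegative weights $\omega_k$, not all zero, satisfy
$$\mathbb P\Big(\Big|\sum_k\omega_k(\chi_k-1)\Big|\ge2\Big(x\sum_k\omega_k^2\Big)^{1/2}+2x\max_k\omega_k\Big)\le2e^{-x},\qquad x>0. \tag{5.1}$$

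We use Theorem 1.1 of Park and Pham (2024) in the following form.

**Park–Pham theorem.** *There is a universal constant $C_0$ with the following property. Let $\mathcal X$ be a finite set with $|\mathcal X|\ge2$, and let $\mathcal F$ be a family of subsets that is closed under taking supersets. Let $\mathcal X_p$ contain each element independently with probability $p\in(0,1)$. If $\mathbb P(\mathcal X_p\in\mathcal F)\le1/2$, there is a family $\mathcal C$ such that every member of $\mathcal F$ contains a member of $\mathcal C$ and*
$$\sum_{Q\in\mathcal C}\Big(\frac{p}{C_0\log|\mathcal X|}\Big)^{|Q|}\le\frac12 .$$

**Lemma 5.1.** *Assume (S) and fix $B\ge1$. Let $v\in\mathcal G_n-\mathcal G_n$, $f\in\mathcal H(\beta,L)$ and $w=v+f$.*

*(a) If $|t-t'|\le Bh_*$, then $|w(t)-w(t')|\le\|w\|/2+O(\rho_*)$.*

*(b) If $\|w\|\le B\rho_*$ and $|t-t'|=o(h_*)$, then $w(t)-w(t')=o(\rho_*)$.*

*(c) If $\|v\|\le B\rho_*$ and $|t-t'|\le Bh_*$, then $v(t)-v(t')=o(\rho_*)$.*

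*Proof.* We may take $B$ to be an integer. A second difference of step $u$ is a sum of $B^2$ second differences of step $u/B$. Hence
$$|\Delta_u^2v|\le B^2\eta_n(\rho_*+\|w\|),\qquad u\le Bh_*. \tag{5.2}$$
Also $|\Delta_u^2f|\le2\rho_*(u/h_*)^\beta$.

Let $u=|t-t'|$ and fix $j\in\mathbb N$. For large $n$, the points $t,t'$ are consecutive terms of an arithmetic progression in $[0,1]$ with $j$ steps. The mean increment of $w$ along it is at most $2\|w\|/j$ in modulus, and consecutive increments differ by a second difference. Therefore
$$|w(t)-w(t')|\le\frac{2\|w\|}{j}+jB^2\eta_n(\rho_*+\|w\|)+2j\rho_*(u/h_*)^\beta,$$
where the last term is absent if $f=0$. Taking $j=8$ gives (a). Letting first $n$ and then $j$ tend to infinity gives (b) and, with $f=0$, also (c). ∎

For $g\in\mathcal G_n$ and $\mathbf a\in[0,1]^N$ define
$$\Gamma_g(\mathbf a)=\inf_{v\in\mathcal G_n-g}\max\Big\{\|v\|,\ \max_j\big(a_j\rho_*-(-1)^jv(t_j)\big)\Big\}.$$
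This function is nondecreasing in each $a_j$ and $\rho_*$-Lipschitz for the maximum norm. Since $v=0$ is admissible, the infimum may be restricted to $\|v\|\le2\rho_*$.

**Lemma 5.2.** *We have $F_{\mathbf a}\in\mathcal H(\beta,L)$. Under (S), $\operatorname{dist}(g+F_{\mathbf a},\mathcal G_n)=\Gamma_g(\mathbf a)+o(\rho_*)$.*

*Proof.* Each bump belongs to $\mathcal H(\beta,L)$, is bounded by $\rho_*$ and is supported in $[t_j-h_*,t_j+h_*]$. Points $t,t'$ in different supports are at least $2^{1/\beta}h_*$ apart, so $L|t-t'|^\beta\ge2\rho_*$. This proves the first claim.

The distance equals $\inf_{v\in\mathcal G_n-g}\|F_{\mathbf a}-v\|$, and again only $\|v\|\le2\rho_*$ matters. On the $j$th cell, such a $v$ equals $v(t_j)+o(\rho_*)$ by Lemma 5.1(c), while $(-1)^jF_{\mathbf a}$ has range $[0,a_j\rho_*]$. The second claim follows from $\max_{0\le y\le b}|y-z|=\max\{|z|,b-z\}$. ∎

From now on the statistic is built with the sequence $\tau_n$ of Theorem 2.1. Since $(\beta_n-\beta)\log n\to0$ and $L_n\to L$, its kernel converges uniformly to $\psi_\beta$. Its bandwidths and bias terms differ from those for $(\beta,L)$ by factors $1+o(1)$. The symbols $\omega_k,h(a),\mathcal T$ refer to $\tau_n$, whereas $\gamma,\rho_*,h_*,N$ refer to $(\beta,L)$.

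Let $\zeta(t,h)=\log\sum_k\omega_k(t,h)\chi_k$. For interior $t$, the Cauchy–Schwarz inequality and (2.2) give
$$\sum_k\omega_k(t,h(a))^2\le(1+o(1))\frac{\gamma^2\rho_*^2}{a^{1/\beta}\log N},\qquad\max_k\omega_k(t,h(a))=O\Big(\frac{\rho_*^2}{\log n}\Big).$$
By (5.1), for every fixed $z>0$ and $a\in\mathcal K$,
$$\mathbb P\big(|\zeta(t,h(a))|\ge2\gamma z\rho_*\big)\le N^{-z^2a^{1/\beta}+o(1)}. \tag{5.3}$$
For $z=a$ the bound is $N^{-a^{1/\gamma}+o(1)}$. For interior $t$ put
$$Y(t)=\max_{a\in\mathcal K}|\zeta(t,h(a))|,\qquad\xi(t,s)=\min_{a\in\mathcal K}\{s\zeta(t,h(a))+(1-2\gamma)a\rho_*\}.$$
At boundary points we set both quantities to zero.

**Lemma 5.3.** *Assume (S). There are a constant $B\ge2$ and events $\Omega_n$, determined by $\chi_1,\dots,\chi_n$, such that $\mathbb P(\Omega_n^c)=o(\ell_n^{-6})$ and $\max_tY(t)\le B\rho_*$ on $\Omega_n$. If the true function is $\varphi=g_0+f$ with $g_0\in\mathcal G_n$ and $f\in\mathcal H(\beta,L)$, the following holds on $\Omega_n$ for all $g\in\mathcal G_n$, with $w=\varphi-g$.*

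*(a) If $\|w\|>B\rho_*$, then $\max_{t,s}U_g(t,s)\ge3\rho_*$.*

*(b) If $\|w\|\le B\rho_*$, then $U_g(t,s)\ge sw(t)-Y(t)-o(\rho_*)$.*

*(c) If $\|w\|\le B\rho_*$ and $f=0$, then $U_g(t,s)=sw(t)+\xi(t,s)+o(\rho_*)$.*

*Proof.* Split $\{1,\dots,n\}$ into consecutive blocks with lengths between $b=\lfloor\sqrt{nh_*}\rfloor$ and $2b$. For a large constant $B_0$, let $\Omega_n$ be the event that

- $\max_tY(t)\le B_0\rho_*$;
- $|\zeta|\le B_0\rho_*(\log n)^{-1/8}$ at every boundary point, for the bandwidth used there;
- every block mean of the $\chi_k$ is within $1/\log n$ of one.

The first condition fails with polynomially small probability by (5.3), as $|\mathcal T|=O(N\log n)$. At each of the $O(\log n)$ boundary points we have $\sum\omega_k^2\le\max\omega_k=O(\rho_*^2/\sqrt{\log n})$, so (5.1) with $x=(\log n)^{1/4}$ handles the second. The third follows from (5.1) because $b$ grows polynomially. Thus $\mathbb P(\Omega_n^c)=o(\ell_n^{-6})$.

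By the mean value theorem, $w_k=\log(I_k(\varphi)/I_k(g))$ is a value of $w$ on $[(k-1)/n,k/n]$. Moreover $\hat w_g=\log\sum_k\omega_k\chi_ke^{w_k}$, so
$$\min_{k:\,\omega_k>0}w_k\ \le\ \hat w_g-\zeta\ \le\ \max_{k:\,\omega_k>0}w_k. \tag{5.4}$$
Let $t$ be a grid point nearest to a maximizer of $|w|$, and let $s$ be the sign of $w$ at that maximizer. Then (5.4) and Lemma 5.1(a) give $U_g(t,s)\ge\|w\|/2-O(\rho_*)$. This proves (a) for a sufficiently large $B\ge B_0$.

Now let $\|w\|\le B\rho_*$. At boundary points, (b) and (c) follow from (5.4) and Lemma 5.1(b). At interior points, expanding $e^{w_k}$ and using $\zeta=O(\rho_*)$ yields
$$\hat w_g=\zeta+\sum_k\omega_k\chi_kw_k+O(\rho_*^2).$$
The numbers $nh_*\omega_kw_k/\rho_*$ are bounded and vanish outside $O(nh_*)$ consecutive indices. Within a block they vary by $o(1)$, by Lemma 5.1(b) and the continuity of the kernel. Summing block by block gives $\sum_k\omega_k(\chi_k-1)w_k=o(\rho_*)$. Another application of Lemma 5.1(b) gives
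$$\hat w_g(t,h(a))=\zeta(t,h(a))+\frac{\int\psi_\beta(x)\,w(t+h(a)x)\,dx}{\int\psi_\beta}+o(\rho_*).$$
Write $w=v+f$ with $v=g_0-g$. The kernel is even, so by (5.2) the kernel average of $v$ is $v(t)+o(\rho_*)$. By (2.2), that of $f$ differs from $f(t)$ by at most $(1-2\gamma)a\rho_*+o(\rho_*)$. This proves (b) and (c). ∎

**Lemma 5.4.** *A regular parametric model satisfies (S). For fixed $B,\epsilon>0$, each of its subsets of diameter at most $B\rho_*$ contains an $\epsilon\rho_*$-net of size $O(1)$.*

*Proof.* For $v\in\mathcal G_n-\mathcal G_n$ and $f\in\mathcal H(\beta,L)$, (3.1) gives $\|v''\|\le C^2\operatorname{osc}v\le C^2(2\|v+f\|+L)$. Since $|\Delta_u^2v|\le u^2\|v''\|$ and $h_*^2=o(\rho_*)$, (S) follows. By (3.1), the parameters $(c,\theta)$ of the subset form a set of diameter $O(\rho_*)$ in $\mathbb R^{d+1}$, and the parametrization is Lipschitz. This gives the net. ∎

### 5.1 Proof of Theorem 2.1 (Calibration)

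Fix the true function $g\in\mathcal G_n$. All bounds below are uniform in $g$. Let $\mathcal K_1=\mathcal K\cap(0,1]$.

**Step 1: the configuration of large noise values.** Call $(t,s,a)$ an *exceedance* if $t$ is interior, $a\in\mathcal K$ and $s\zeta(t,h(a))\ge2\gamma a\rho_*$. If $\xi(t,s)\ge a\rho_*$, then $(t,s,a)$ is an exceedance. Let $\Omega_n'$ be the part of $\Omega_n$ on which there is no exceedance with $a>1$. By (5.3) and a union bound, its complement has probability $o(\ell_n^{-6})$.

Go through the exceedances with $a\in\mathcal K_1$ in order of decreasing $a$, breaking ties by a fixed rule. Keep a triple unless one of the same sign within distance $3h(1)$ has already been kept. Let $\mathcal R$ be the set of kept triples. We claim that every deterministic set $Q$ of triples satisfies
$$\mathbb P(Q\subset\mathcal R)\le\prod_{(t,s,a)\in Q}N^{-a^{1/\gamma}+o(1)}. \tag{5.5}$$
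The left side vanishes unless triples of equal sign in $Q$ are more than $3h(1)$ apart. In that case their exceedance events involve disjoint sets of the $\chi_k$ and are independent. The intersection of the events with $s=1$ is increasing in $(\chi_k)$, and the intersection of those with $s=-1$ is decreasing. By the inequality of Harris (1960), an increasing and a decreasing event of independent variables are nonpositively correlated. Now (5.3) gives (5.5).

Put $M_a=\lceil N^{1-a^{1/\gamma}}\rceil$ and
$$\mathcal X=\{(j,a,l):1\le j\le N,\ a\in\mathcal K_1,\ 1\le l\le M_a\}.$$
Map each $(t,s,a)\in\mathcal R$ to $(j,a,l)$, where $t_j$ is a nearest centre with $(-1)^j=s$ and $l$ is an independent uniform label in $\{1,\dots,M_a\}$. Call the image $\mathcal R'$. Each element of $\mathcal X$ has $O(\log n)$ possible preimages, and distinct elements of $\mathcal R'$ come from distinct triples. Hence (5.5) implies
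$$\mathbb P(Q\subset\mathcal R')\le\big(N^{-1+o(1)}\big)^{|Q|}\qquad\text{for all }Q\subset\mathcal X. \tag{5.6}$$

**Step 2: a pathwise bound.** For $Q\subset\mathcal X$, let $a_j(Q)$ be the largest $a$ such that $(j,a,l)\in Q$ for some $l$, or zero if there is none. We claim that on $\Omega_n'$
$$\Psi_n^{\tau_n}\le\Gamma_g(\mathbf a(\mathcal R'))+\rho_*/K+o(\rho_*). \tag{5.7}$$
Let $v\in\mathcal G_n-g$ with $\|v\|\le2\rho_*$. By Lemma 5.3(c),
$$U_{g+v}(t,s)=\xi(t,s)-sv(t)+o(\rho_*).$$
If $\xi(t,s)<\rho_*/K$, this is at most $\|v\|+\rho_*/K+o(\rho_*)$.

Otherwise $a\rho_*\le\xi(t,s)<(a+1/K)\rho_*$ for some $a\in\mathcal K_1$. By the thinning rule there is an index $j$ with $(-1)^j=s$, $|t_j-t|=O(h_*)$ and $a_j(\mathcal R')\ge a$. Lemma 5.1(c) then gives
$$U_{g+v}(t,s)\le a_j(\mathcal R')\rho_*-(-1)^jv(t_j)+\rho_*/K+o(\rho_*).$$
Maximizing over $(t,s)$ and minimizing over $v$ proves (5.7).

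**Step 3: comparison with independent bumps.** The family
$$\mathcal F=\{Q\subset\mathcal X:\Gamma_g(\mathbf a(Q))>r_n+2\rho_*/K\}$$
is closed under taking supersets. Let $\delta=K^{-1/\gamma}/2$ and $p=N^{\delta-1}$. The coordinates of $\mathbf a(\mathcal X_p)$ are independent. For $a\in\mathcal K_1$ we have $a^{1/\gamma}\ge(a-1/K)^{1/\gamma}+2\delta$, so for large $n$
$$\mathbb P\big(a_j(\mathcal X_p)\ge a\big)\le2KN^{\delta-a^{1/\gamma}}\le\mathbb P(A_j+1/K\ge a).$$
We can therefore couple the two vectors so that $a_j(\mathcal X_p)\le A_j+1/K$ for all $j$. By Lemma 5.2,
$$\mathbb P(\mathcal X_p\in\mathcal F)\le\mathbb P\big(\operatorname{dist}(g+F_{\mathbf A},\mathcal G_n)>r_n\big)\le\tfrac12 .$$
Let $\mathcal C$ be the family given by the Park–Pham theorem. It cannot contain the empty set. Since $\log|\mathcal X|=O(\log N)$, (5.6) yields
$$\mathbb P(\mathcal R'\in\mathcal F)\le\sum_{Q\in\mathcal C}\Big(\frac{N^{-\delta/2}\,p}{C_0\log|\mathcal X|}\Big)^{|Q|}\le N^{-\delta/2}.$$
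Together with (5.7), this shows $\sup_g\mathbb P_g(\Psi_n^{\tau_n}>r_n+4\rho_*/K)=o(\ell_n^{-6})$. ∎

### 5.2 Proof of the minimax lower bound

**Lemma 5.5.** *Fix $K\in\mathbb N$ and $\delta>0$. Let $\pi_n$ be a distribution on the vectors $\mathbf a\in(\{0\}\cup\mathcal K_1)^N$ with at most $m_n=n^{o(1)}$ nonzero entries. Suppose that*
$$\pi_n(a_j=b_j\text{ for all }j\in S)\le2\prod_{j\in S}N^{-b_j^{1/\gamma}-2\delta} \tag{5.8}$$
*for all $S\subset\{1,\dots,N\}$ and $b_j\in\mathcal K_1$. Then the total variation distance between $\mathbb P_g$ and $\int\mathbb P_{g+F_{\mathbf a}}\,d\pi_n(\mathbf a)$ tends to zero, uniformly in $g\in C[0,1]$.*

*Proof.* Let $\Lambda_{j,a}$ be the likelihood ratio with respect to $\mathbb P_g$ when only the $j$th bump is added, with height $a\rho_*$. In particular $\Lambda_{j,0}=1$. No observation interval meets two supports. Thus the likelihood ratio of $g+F_{\mathbf a}$ is $\prod_j\Lambda_{j,a_j}$, and variables with different $j$ are independent under $\mathbb P_g$.

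Fix $j$ and $a\in\mathcal K_1$. The bump multiplies the variance of the $k$th increment by $e^{f_k}$, where $f_k$ is one of its values on the $k$th interval. By (2.2) and a Riemann sum,
$$\tfrac14\sum_kf_k^2=(a^{1/\gamma}+o(1))\log N.$$
For fixed $\lambda>0$, a Gaussian integral and $\max_k|f_k|\le\rho_*$ give
$$\log\mathbb E_g\Lambda_{j,a}^{1+\lambda}=-\frac12\sum_k\big[\lambda f_k+\log(1+\lambda-\lambda e^{f_k})\big]=\big(\lambda(1+\lambda)a^{1/\gamma}+o(1)\big)\log N.$$
Let $\tilde\Lambda_{j,a}=\Lambda_{j,a}\mathbf 1\{\Lambda_{j,a}\le N^{a^{1/\gamma}+\delta}\}$. With $\lambda=\delta/2$ we obtain
$$1-\mathbb E_g\tilde\Lambda_{j,a}\le N^{-\lambda(a^{1/\gamma}+\delta)}\,\mathbb E_g\Lambda_{j,a}^{1+\lambda}\le N^{-\delta^2/4+o(1)}.$$

Put $\tilde\Lambda_{\mathbf a}=\prod_j\tilde\Lambda_{j,a_j}$ and $\tilde\Lambda=\int\tilde\Lambda_{\mathbf a}\,d\pi_n(\mathbf a)$. If $\Lambda$ denotes the likelihood ratio of the mixture, then $\tilde\Lambda\le\Lambda$ and
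$$\mathbb E_g\tilde\Lambda\ge1-m_nN^{-\delta^2/4+o(1)}\to1.$$
For two vectors $\mathbf a,\mathbf b$, bound $\tilde\Lambda_{j,b_j}$ by its truncation level at each index where both are nonzero. By independence,
$$\mathbb E_g[\tilde\Lambda_{\mathbf a}\tilde\Lambda_{\mathbf b}]\le\prod_{j:\,a_j>0}\Big(1+\mathbf 1\{b_j>0\}N^{b_j^{1/\gamma}+\delta}\Big).$$
Expanding the product and integrating over $\mathbf b$ with (5.8) gives
$$\mathbb E_g\tilde\Lambda^2\le1+2\big((1+KN^{-\delta})^{m_n}-1\big)\to1.$$
Consequently $\mathbb E_g|\Lambda-1|\le\mathbb E_g(\Lambda-\tilde\Lambda)+\mathbb E_g|\tilde\Lambda-1|\to0$. ∎

*Proof of Theorem 3.1.* Take $K>3/\epsilon$. Choose $g\in\mathcal G_n$ for which the median in the definition of $r_n(m_n)$ is at least $r_n(m_n)-\rho_*/K$. Condition $\mathbf A$ on the event that the maximum in this definition reaches its median. This event has probability at least $1/2$.

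Let $S^*$ be the first maximizing set in a fixed order. Put $a_j=(\lfloor KA_j\rfloor-1)_+/K$ for $j\in S^*$ and $a_j=0$ otherwise, and let $\pi_n$ be the conditional law of $\mathbf a$. Since $\|F_{\mathbf a}-F_{\mathbf A_{S^*}}\|\le2\rho_*/K$, the first part of Lemma 5.2 shows that $g+F_{\mathbf a}\in\mathcal S_n(r_n(m_n)-\epsilon\rho_*)$ almost surely.

If $a_j=b_j>0$, then $A_j\ge b_j+1/K$. As $(b_j+1/K)^{1/\gamma}\ge b_j^{1/\gamma}+K^{-1/\gamma}$, condition (5.8) holds with $2\delta=K^{-1/\gamma}$. By Lemma 5.5, the average power of $\phi_n$ under $\pi_n$ is at most $\mathbb E_g[\phi_n]+o(1)\le\alpha+o(1)$. ∎

### 5.3 Proof of the minimax upper bound

*Proof of Theorem 3.2.* We may assume $\epsilon\le1$. Since $\|F_{\mathbf A}\|\le\rho_*$, we have $r_n\le\rho_*$, so $r:=r_n+\epsilon\rho_*\le2\rho_*$. Fix $K>8/\epsilon$. By Theorem 2.1, $q_n^{\tau_n}\le r-\epsilon\rho_*/2$ for large $n$.

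Let $\varphi\in\mathcal S_n(r)$ and work on $\Omega_n$. By Lemma 5.3(a), only candidates $g$ with $\|\varphi-g\|\le B\rho_*$ need to be considered. For $x\in[0,1]$ let $\bar x$ be a nearest grid point. Lemmas 5.3(b) and 5.1(b) show that all these candidates satisfy
$$\max_{t,s}U_g(t,s)\ge|\varphi(x)-g(x)|-Y(\bar x)-o(\rho_*)\qquad\text{for all }x\in[0,1]. \tag{5.9}$$
By (5.3) and the bound on $Y$ in Lemma 5.3,
$$\sup_x\mathbb E\big[Y(\bar x)\mathbf 1_{\Omega_n}\big]=o(\rho_*). \tag{5.10}$$

Suppose that $\mathcal G_n$ is convex. It is disjoint from the open ball of radius $r$ around $\varphi$. The Hahn–Banach and Riesz theorems give a deterministic signed measure $\mu$ of total variation one with $\int(\varphi-g)\,d\mu\ge r$ for all $g\in\mathcal G_n$. Integrating (5.9) against $|\mu|$ gives
$$\Psi_n^{\tau_n}\ge r-\int Y(\bar x)\,|\mu|(dx)-o(\rho_*).$$
By (5.10) and Markov's inequality, the right side exceeds $q_n^{\tau_n}$ with high probability, uniformly in $\varphi$.

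In a regular parametric model, Lemma 5.4 provides a deterministic $\epsilon\rho_*/4$-net $(g_i)$ of bounded size among the remaining candidates. Choose points $x_i$ with $|\varphi(x_i)-g_i(x_i)|\ge r$. Then (5.9) gives
$$\Psi_n^{\tau_n}\ge r-\epsilon\rho_*/4-\sum_iY(\bar x_i)-o(\rho_*),$$
and (5.10) again completes the proof. ∎

*Proof of Corollary 3.3.* Any $m$ points meet the supports of at most $m$ bumps. On these points $F_{\mathbf A}$ therefore agrees with some $F_{\mathbf A_S}$ with $|S|\le m$. If $\mathcal G_n$ is determined by $m$ points, it follows that $r_n(m)\ge r_n$. Now apply Theorems 3.1 and 3.2. ∎

### 5.4 Evaluation of the constants

We call the index sets $\{2i-1,2i\}$, $i\le N/2$, *pairs*. The following observation is immediate from the definition of $\Gamma_g$.

**Observation.** Let $j$ be odd and $j'$ even, with $A_j,A_{j'}\ge a$. Suppose that $v(t_j)-v(t_{j'})=o(\rho_*)$ for all $v\in\mathcal G_n-g$ with $\|v\|\le2\rho_*$. Averaging the terms for $j$ and $j'$ then gives $\Gamma_g(\mathbf A_{\{j,j'\}})\ge a\rho_*-o(\rho_*)$.

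*Proof of Theorem 3.4.* (a) We have already noted that $r_n\le\rho_*$. Let $0<a<2^{-\gamma}$. Independently for each pair, both heights are at least $a$ with probability $N^{-2a^{1/\gamma}}$. Since $2a^{1/\gamma}<1$, some pair has this property with high probability. Lemma 5.1(c), the observation and Lemma 5.2 yield $r_n(2)\ge(a-o(1))\rho_*$. The statements about power follow from Theorems 3.1 and 3.2.

(b) Only the lower bound remains. Fix $g\in\mathcal G_n$, $0<a<1$ and $\epsilon>0$. The set $\{v\in\mathcal G_n-g:\|v\|\le2\rho_*\}$ contains an $\epsilon\rho_*$-net of some size $J_n$ with $\log J_n\le n^{o(1)}$. This follows from Lemma 5.4, or from the volume bound $(1+4/\epsilon)^d$ in dimension $d$. Let $m_n=\lceil\log_2J_n\rceil+\ell_n$.

With high probability, at least $m_n$ pairs contain exactly one index $j$ with $A_j\ge a$. Let $S$ consist of these indices in the first $m_n$ such pairs. Given which pairs they are, the signs $(-1)^j$ are independent and uniform. Hence, with conditional probability at least $1-J_n2^{-m_n}\to1$, every $v$ in the net has an index $j\in S$, in a pair $\{2i-1,2i\}$, with $(-1)^jv(t_{2i})\le0$.

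On this event, Lemma 5.1(c) gives $\Gamma_g(\mathbf A_S)\ge(a-\epsilon-o(1))\rho_*$. By Lemma 5.2 the same bound holds for $r_n(m_n)$. As $a$ and $\epsilon$ were arbitrary, Theorem 3.1 finishes the proof. ∎

*Proof of Theorem 4.1.* We use two classical inequalities, see DeVore and Lorentz (1993). Bernstein's inequality states that $\|u'\|\le2\pi d\|u\|$ for $u\in\mathcal P_d$. Jackson's theorem states that a $1$-periodic function with Lipschitz constant $\lambda$ lies within $O(\lambda/d)$ of $\mathcal P_d$, for $d\ge1$.

**Step 1: Assumption (S).** Let $d=\max\{1,d_1,Dd_2\}$ and $\delta=1/(2\pi d)$, so that $h_*/\delta\to0$. Take $v\in\mathcal G_n-\mathcal G_n\subset\mathcal P_d$ and $f\in\mathcal H(\beta,L)$, and put $R=\|v+f\|$. Splitting an interval at an integer if necessary, we get
$$|v(t+\delta)-v(t)|\le4R+2L\delta^\beta\qquad\text{for all }t\in\mathbb R.$$
Taylor's formula and Bernstein's inequality give $|v(t+\delta)-v(t)-\delta v'(t)|\le\delta\|v'\|/2$. Hence $\delta^2\|v''\|\le\delta\|v'\|\le8R+4L\delta^\beta$. For $u\le h_*$ it follows that
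$$|\Delta_u^2v|\le8(h_*/\delta)^2R+4(h_*/\delta)^{2-\beta}\rho_*,$$
which is (S).

**Step 2: $r_n(2)\ge((1-\kappa/2)^\gamma-o(1))\rho_*$.** For $\kappa=1$ this is Theorem 3.4(a), so let $\kappa<1$. Write $v\in\mathcal G_n$ as $u_1+u_2(D\,\cdot)$ with $\int_0^1u_1=0$. As $d_1<D$, we have $u_2(Dt)=D^{-1}\sum_{i=1}^Dv(t+i/D)$. Thus $\|u_2\|\le\|v\|$ and $\|u_1\|\le2\|v\|$.

Divide the torus $(\mathbb R/\mathbb Z)^2$ into $k_1\times k_2$ equal boxes, where $k_i=(d_i+1)\ell_n$. If $(t,Dt)$ and $(t',Dt')$ lie in the same box, Bernstein's inequality gives $v(t)-v(t')=O(\|v\|/\log n)$.

Assign the pair $\{2i-1,2i\}$ to the box containing $(t_{2i},Dt_{2i})$. Let $G=\lfloor N/(4k_1k_2)\rfloor=N^{1-\kappa+o(1)}$. Within each box, form as many disjoint groups of $G$ pairs as possible. Fewer than $G$ pairs are left over in each box, so there are at least $k_1k_2=N^{\kappa+o(1)}$ groups.

Let $a>0$ satisfy $a^{1/\gamma}<1-\kappa/2$. Independently for each group, there are both an odd and an even index of height at least $a$ with probability $\vartheta_n^2$, where
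$$\vartheta_n=1-\big(1-N^{-a^{1/\gamma}}\big)^G\ge\tfrac12\min\big\{1,GN^{-a^{1/\gamma}}\big\}.$$
If $\kappa=0$, then $\vartheta_n\to1$. If $\kappa>0$, then $k_1k_2\vartheta_n^2\to\infty$. In both cases some group contains two such indices with high probability. The observation applies to them by Lemma 5.1(c) and the bound within a box. Lemma 5.2 proves the claim.

**Step 3: $r_n\le((1-\kappa/2)^\gamma+o(1))\rho_*$.** Fix $r$ with $(1-\kappa/2)^\gamma<r\le2$. Since $\mathcal G_n$ is linear, it suffices to show that $\operatorname{dist}(F_{\mathbf A},\mathcal G_n)\le(r+o(1))\rho_*$ with high probability.

*Discretization.* We now take $k_i=\max\{1,\lfloor d_i/\log n\rfloor\}$. Let $H^{(i)}_x$, $x=1,\dots,k_i$, be the periodic piecewise linear hat functions with nodes $x/k_i$. They sum to one, and for $k_i=1$ the single function is constant. Let $\mathcal J_{xy}$ be the set of cells on which neither $H_x^{(1)}$ nor $H_y^{(2)}(D\,\cdot)$ vanishes identically. By definition,
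$$\mathcal J_{xy}\cap\mathcal J_{x'y'}=\mathcal J_{xy'}\cap\mathcal J_{x'y}. \tag{5.11}$$

For large $n$, each $\mathcal J_{xy}$ contains indices of both parities and
$$|\mathcal J_{xy}|\le24N/(k_1k_2). \tag{5.12}$$
To see this, note that $k_1\le D$ and $k_1=o(N)$. The cells on which $H_x^{(1)}$ does not vanish identically lie in an arc of length at most $4/k_1$. This settles the case $k_2=1$.

If $k_2\ge2$, then $Dk_2=o(N)$, and the support of $H_y^{(2)}(D\,\cdot)$ consists of $D$ equally spaced arcs of length $2/(Dk_2)$. At most $6D/k_1$ of them meet the first arc, and each meets at most $4N/(Dk_2)$ cells. At least one lies in the support of $H_x^{(1)}$, which gives both parities.

*Exclusion of cycles.* Let $M^+_{xy}$ and $M^-_{xy}$ be the maxima of $A_j$ over the even and the odd $j\in\mathcal J_{xy}$, respectively. Form a directed bipartite graph with $k_1$ vertices $x$ and $k_2$ vertices $y$. Give the edge $x\to y$ the cost $r-M^+_{xy}$ and the edge $y\to x$ the cost $r-M^-_{xy}$. We show that, with high probability, no closed walk has negative cost.

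Suppose there is one, and choose it with the smallest number $2l$ of edges. Label each edge with an index attaining the corresponding maximum. These labels are distinct. Indeed, two edges with the same label have the same direction, by parity. Exchanging their endpoints splits the walk into two shorter closed walks. By (5.11) the total cost does not increase, so one of them is negative, a contradiction.

The $2l$ labelled heights have mean greater than $r$. By Jensen's inequality, the corresponding exponential variables satisfy
$$\sum E_j\ge\log N\sum A_j^{1/\gamma}>2l\,r^{1/\gamma}\log N.$$
For $2l$ fixed distinct indices and $0<\eta<1$, Chernoff's bound limits the probability of this event to $\big(\eta^{-1}N^{-(1-\eta)r^{1/\gamma}}\big)^{2l}$. By (5.12), the number of possible labelled walks with $2l$ edges is at most
$$(k_1k_2)^l\Big(\frac{24N}{k_1k_2}\Big)^{2l}=\big(N^{1-\kappa/2+o(1)}\big)^{2l}.$$
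Choose $\eta$ with $(1-\eta)r^{1/\gamma}>1-\kappa/2$. The union bound over $l\ge1$ is then a geometric series whose sum tends to zero.

*Construction of the approximation.* If no closed walk has negative cost, the minimal costs of walks from a fixed vertex define finite numbers $b_x$ and $b'_y$ with
$$M^+_{xy}-r\le b_x-b'_y\le r-M^-_{xy}\qquad\text{for all }x,y. \tag{5.13}$$
Put
$$V(t)=\sum_xb_xH_x^{(1)}(t)-\sum_yb'_yH_y^{(2)}(Dt)=\sum_{x,y}H_x^{(1)}(t)H_y^{(2)}(Dt)\,(b_x-b'_y).$$
Whenever the weight of $(x,y)$ is positive at $t$, we have $-M^-_{xy}\le F_{\mathbf A}(t)/\rho_*\le M^+_{xy}$. Hence (5.13) gives $\|F_{\mathbf A}-\rho_*V\|\le r\rho_*$.

By (5.13) we also have $|b_x-b'_y|\le r$. The functions $\sum_xb_xH_x^{(1)}$ and $\sum_yb'_yH_y^{(2)}$ therefore have Lipschitz constants at most $2rk_1$ and $2rk_2$. Each is constant if its $k_i$ equals one, and otherwise $k_i/d_i\le1/\log n$. Jackson's theorem yields $\operatorname{dist}(V,\mathcal G_n)=O(1/\log n)$, which proves Step 3.

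Theorems 3.1 and 3.2, with Steps 1 to 3, give the result. ∎

*Proof of Proposition 4.2.* Choose a positive rational $a$ with $c/c_*<a<1$. Let $\mathbf a$ have a single nonzero entry, equal to $a$, at a uniformly chosen position. Then (5.8) holds with $2\delta=1-a^{1/\gamma}$.

The space $\mathcal G_n$ is spanned by $2d_1+2d_2+1$ Fourier modes, so the kernel of $\Pi$ is bounded by this number. By (4.2),
$$\|\Pi F_{\mathbf a}\|\le(2d_1+2d_2+1)\cdot2h_*\rho_*=o(\rho_*).$$
Thus $\|F_{\mathbf a}-\Pi F_{\mathbf a}\|\ge c\rho_n$ for large $n$. Lemma 5.5 with $g=0$ completes the proof. ∎

## References

Andersen, T. G. and Bollerslev, T. (1997). Intraday periodicity and volatility persistence in financial markets. *J. Empirical Finance* 4, 115–158.

Brutsche, J. and Riepl, L. (2026). Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668.

Bull, A. D. (2017). Semimartingale detection and goodness-of-fit tests. *Ann. Statist.* 45, 1254–1283.

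Christensen, K., Hounyo, U. and Podolskij, M. (2018). Is the diurnal pattern sufficient to explain intraday variation in volatility? A nonparametric assessment. *J. Econometrics* 205, 336–362.

Dette, H. and Podolskij, M. (2008). Testing the parametric form of the volatility in continuous time diffusion models: a stochastic process approach. *J. Econometrics* 143, 56–73.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer.

Diliberto, S. P. and Straus, E. G. (1951). On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific J. Math.* 1, 195–210.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99, 145–170.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 124–152.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 13–20.

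Hoffmann, M. and Nickl, R. (2011). On adaptive inference and confidence bands. *Ann. Statist.* 39, 2383–2409.

Horowitz, J. L. and Spokoiny, V. G. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica* 69, 599–631.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Lepski, O. V. and Tsybakov, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields* 117, 17–48.

Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022). A second moment proof of the spread lemma. arXiv:2209.11347.

Park, J. and Pham, H. T. (2024). A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.* 37, 235–243.

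Talagrand, M. (2010). Are many small sets explicitly small? *Proc. 42nd ACM Symposium on Theory of Computing*, 13–35.
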